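# The Price of Generative Ambiguity: One Exponential per Denoising Step

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of the inner maximization in Distributionally Robust Optimization (DRO) with generative ambiguity sets. Wen and Yang (2026) ask for an ambiguity set that contains support shifts, stays consistent with the nominal distribution, and is tractable. They propose the set of diffusion models whose denoising loss meets a budget. We prove that with $T\ge2$ trainable steps, excess loss $\epsilon$ and accuracy $\delta\to0$, the number of loss evaluations needed in high dimension is a tower of $T$ exponentials with $(1+o(1))\epsilon/\delta$ on top. The lower bound holds for every data distribution and noise schedule. The matching upper bound holds when the ideal sampler is exact. For Lipschitz denoisers the cost is doubly exponential in $T$. The same construction shows that an iterated-logarithmic excess loss lets a diffusion model replace most of its output by an arbitrary target. Finally, we characterize the ambiguity sets that can be solved with polynomially many queries. Up to small errors, each of them only reweights one fixed mixture of polynomially many of its members.

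## 1 Introduction

Distributionally Robust Optimization (DRO) trains a decision against the worst distribution in an ambiguity set, so its usefulness rests on the choice of that set. Kullback–Leibler (KL) balls are cheap to optimize over, but they only reweight the nominal distribution. Wasserstein balls move mass to new places, but their inner maximization is hard for nonconvex losses.

Wen and Yang (2026) turn this tension into three requirements: diverse supports, consistency with the data, and tractability. Their candidate is the Generative Ambiguity Set (GAS), which consists of the generative models whose training loss is below a budget. Their algorithm performs well in experiments that train the last 15 steps of a diffusion model. Its analysis assumes an oracle that globally maximizes a nonconcave Lagrangian, as does the later analysis of Zhang, Li and Jin (2026). This leaves two questions open. What does the inner maximization over a GAS cost? Can any ambiguity set meet the three requirements?

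We answer both questions for bounded Lipschitz losses. Write $\exp^{[k]}$ and $\log^{[k]}$ for $k$-fold iterates, and $\log^*d$ for the least $k$ with $\log^{[k]}d\le1$. The contributions are as follows.

**(1)** Each trainable denoising step costs one exponential. For exact samplers in high enough dimension, the query complexity is
$$\exp^{[T]}\big((1+o(1))\,\epsilon/\delta\big).$$
The lower bound needs no assumption on the data, and it reaches $e^{\Omega(d)}$ after $\log^*d+1$ steps (Theorem 1). In fixed dimension the tower has height $T-1$, for every bounded data distribution (Theorem 2).

**(2)** Regular networks do not restore tractability. With $L$-Lipschitz corrections to the denoiser, the logarithm of the complexity is $\epsilon\,\Theta(L)^{2(T-1)}$ up to a constant factor (Theorem 3). The problem stays hard when the formula of the loss is given (Corollary 1).

**(3)** The denoising loss gives little consistency. An excess loss of about $\delta\log^{[T-1]}d$ lets the sampler send a fraction $\delta$ of its output to any target of polynomial norm, and this value is sharp (Theorem 4).

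**(4)** No other ambiguity set avoids the trade-off. Every distinct support shift costs a query, and a set with few shifts is a family of reweightings of a single distribution (Theorem 5 and Corollary 2).

## 2 Related Work

**Complexity of DRO.** Levy et al. (2020) give optimal rates for CVaR and $\chi^2$-penalized DRO. Sinha, Namkoong and Duchi (2018) solve Wasserstein DRO for smooth losses and small perturbations, and show that worst-case perturbations of ReLU networks are NP-hard to find. Sinkhorn DRO (Wang, Gao and Xie, 2025) reweights a smoothed nominal distribution, and Michel, Hashimoto and Neubig (2022) parameterize likelihood ratios. Theorem 5 shows that reweighting a fixed distribution is necessary for query efficiency. Its greedy proof is related to the coding lemma of Feinstein (1954) and the quantitative Halmos–Savage theorem of Klein and Schachermayer (1996). Moitra, Risteski and Rohatgi (2026) study reward maximization for diffusion models under KL and Wasserstein penalties.

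**Score Error in Diffusion Models.** A small denoising loss bounds the inclusive KL divergence and the total variation error (Song et al., 2021; Chen et al., 2023; Giapitzakis et al., 2026). These bounds do not say where the erroneous mass goes. Small score errors can also break Langevin dynamics (Cao et al., 2026) and Wasserstein convergence (Zhou, 2026). We determine what a prescribed fraction of the samples can be made to do in a prescribed number of steps.

**Feedback Coding and Watermarking.** The closest antecedent of our tower is in information theory. On a Gaussian channel with feedback, the error probability can decay as a tower in the block length (Zigangirov, 1970; Gallager and Nakiboğlu, 2010). We borrow their idea of spending very large energy on very rare events. A diffusion sampler, however, has no memory beyond its current state, and an arbitrary denoiser acts on that state at every step. We therefore write the rare event into the state. For this we adapt dirty-paper coding (Costa, 1983; Erez, Shamai and Zamir, 2005) and quantization watermarks (Chen and Wornell, 2001).

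## 3 Tractability of Ambiguity Sets in DRO

**Inner Maximization.** Fix the decision variable and view the loss as a function of the data. Let $\mathcal F$ be the class of 1-Lipschitz functions $f:\mathbb R^d\to[0,1]$, with $|\cdot|$ the Euclidean norm. An ambiguity set is a nonempty set $\mathcal B$ of probability measures on $\mathbb R^d$. Its worst-case risk is
$$\mathcal R(f)=\sup_{Q\in\mathcal B}\mathbb E_Qf .$$
An algorithm knows $\mathcal B$, may be randomized and adaptive, and has unlimited computation. It learns about $f$ through queries. Our upper bounds query only values. Our lower bounds allow any answer determined by $f$ in an arbitrarily small neighborhood of the query point, such as all derivatives.

**Definition 1** (Query complexity). $N_\delta(\mathcal B)$ is the least number of queries needed to distinguish $f\equiv0$ from $\mathcal R(f)\ge\delta$, for $f\in\mathcal F$, with probability at least $2/3$.

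Lower bounds on $N_\delta$ apply to the usual DRO tasks.

- Estimating $\mathcal R(f)$ with error below $\delta/2$ solves the test.
- So does the outer minimization with error below $\delta/4$, applied to the loss $wf(x)+(1-w)\delta/2$ with $w\in[0,1]$. One checks whether $w<1/2$.
- If $n$ queries find a $\delta/2$-optimal member of $\mathcal B$ with probability $2/3$, then $N_\delta\le2n+O(1/\delta)$. One runs the search twice and evaluates $f$ on samples from the outputs.

**Diversity.** We measure diversity by counting the separate regions that the set can reach.

**Definition 2** (Number of support shifts). $M_{\delta,r}(\mathcal B)$ is the supremum of the sizes of collections of compact sets, at pairwise distances greater than $r$, each having mass at least $\delta$ under some member of $\mathcal B$.

## 4 Ambiguity Sets based on Denoising Losses

### 4.1 Diffusion Models as Controlled Chains

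A diffusion model (Ho, Jain and Abbeel, 2020) draws $x_T\sim\pi$ and iterates $x_{t-1}=\mu_t(x_t)+\sigma_tz_t$ with independent standard Gaussian $z_t$. Let $P_t$ be the law of the noised data $\sqrt{\bar\alpha_t}\,x_0+\sqrt{1-\bar\alpha_t}\,z$, where $\bar\alpha_t=\alpha_1\cdots\alpha_t$.

The variational denoising loss $J$ used by Wen and Yang is a least-squares loss. Let $m_t$ be the means that minimize it. Orthogonality of conditional expectation gives
$$J-\min J=\sum_{t=1}^T\frac{\mathbb E_{P_t}|\mu_t-m_t|^2}{2\sigma_t^2}.$$

We count steps forward and rescale the noise. Put $y_j=x_{T-j}/\sigma_{T-j+1}$, with $\sigma_{T+1}=\sigma_T$. For $t=T-j+1$, let $a_j(y)=m_t(\sigma_{t+1}y)/\sigma_t$ and $u_j(y)=(\mu_t-m_t)(\sigma_{t+1}y)/\sigma_t$. Let $\rho_{j-1}$ be the image of $P_t$ under $x\mapsto x/\sigma_{t+1}$. The sampler and its excess loss become
$$y_j=a_j(y_{j-1})+u_j(y_{j-1})+z_j,\qquad x_0=\sigma_1y_T,\qquad \mathcal E(u)=\frac12\sum_{j=1}^T\mathbb E_{\rho_{j-1}}|u_j|^2. \tag{1}$$

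By a *model* we mean any chain (1) with an atomless initial law, measurable maps $a_j$, probability measures $\rho_j$, and $\sigma_1>0$. This covers every data distribution and schedule. It also covers training only the last $T$ steps of a longer sampler.

### 4.2 Generative Ambiguity Set

The GAS with budget $\epsilon$ on the excess loss is
$$\mathcal G_{T,\epsilon}=\{\mathrm{Law}(x_0):\mathcal E(u)\le\epsilon\}.$$
Let $\mathcal G^L_{T,\epsilon}$ be the subset obtained from $L$-Lipschitz corrections $u_j$. A particular architecture gives a subset of $\mathcal G_{T,\epsilon}$. Our upper bounds apply to every such subset. Our lower bounds apply once the architecture can represent the corrections that we construct.

Let $P^*$ be the law of $x_0$, and $\rho_j^*$ the law of $y_j$, when $u=0$. A model is *exact* if $\rho_j^*=\rho_j$ for all $j<T$. Standard Gaussian data with $\pi=\mathcal N(0,I)$ and $\sigma_t^2=1-\alpha_t$ give an exact model. So does any pretrained sampler, if the budget is measured on its own trajectories. In general we put
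$$\Lambda=\max_{j<T}\big(1+\chi^2(\rho_j^*\,\|\,\rho_j)\big).$$

Several results use the following regime, where $C_\eta$ is a sufficiently large constant depending only on $\eta$:
$$0<\eta\le\tfrac12,\qquad 0<\delta\le1-\eta,\qquad K:=\epsilon/\delta\ \ge\ C_\eta\log(2/\delta). \tag{2}$$
For any fixed $\epsilon>0$, this holds for all small $\delta$.

**Lemma 1.** *Assume (2) and $T\ge1$. The following hold for all $Q\in\mathcal G_{T,\epsilon}$ and all Borel sets $A$, with an absolute constant $C$.*

*(a) If the model is exact, then $Q(A)\le(1-\eta/8)\delta+S\,P^*(A)$, where $\log S=(1-\eta/3)\exp^{[T-1]}((1+\eta)K)$.*

*(b) If $\Lambda<\infty$, then $Q(A)\le\delta/2+S\,P^*(A)$, where $\log S=\frac14\exp^{[T-1]}(C\Lambda\epsilon/\delta^2)$.*

The proof is in Appendix A.1. Apart from mass $\delta$, the GAS therefore reweights the ideal sampler by a factor of tower size. Theorem 1 shows that a factor of this size is needed.

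## 5 Algorithm for Inner Maximization with a Fixed Sampler

The matching upper bounds come from importance sampling.

> **Algorithm 1: Inner maximization by reweighting**
>
> **Input:** a law $\nu$; a family of at most $2^p$ distributions $Q$, with $p\ge1$; weights $\omega_Q:\mathbb R^d\to[0,S]$ with $\mathbb E_\nu\omega_Q\le1$; a tolerance $\gamma\le1$.
>
> 1. Draw $n=\lceil3S\gamma^{-2}\log(6\cdot2^p)\rceil$ independent points $X_i\sim\nu$ and query $f(X_i)$.
> 2. Compute $\hat v_Q=\frac1n\sum_i\omega_Q(X_i)f(X_i)$ for every $Q$.
> 3. **Return** a maximizer of $\hat v_Q$ and its value.

Each summand lies in $[0,S]$ and has variance at most $S$. Bernstein's inequality and a union bound give, with probability at least $2/3$,
$$|\hat v_Q-\mathbb E_\nu[\omega_Qf]|\le\gamma\quad\text{for all }Q. \tag{3}$$
This is a guarantee on queries. The running time of step 2 may be exponential in $p$.

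## 6 Analysis

We first determine the complexity of the GAS, then examine its consistency, and finally treat arbitrary ambiguity sets. All proofs are in Appendix A.

**Theorem 1** (One exponential per step). *Assume (2).*

*(a) Consider any model with $T\ge2$ and $d\ge C_\eta\log(2/\delta)$. Let $n=\min\{d,\exp^{[T-1]}((1-\eta)K)\}$. If $n\ge600/\sigma_1^2$, then*
$$N_\delta(\mathcal G_{T,\epsilon})\ge e^{n/300}.$$

*(b) For any exact model with $T\ge1$, in any dimension,*
$$N_\delta(\mathcal G_{T,\epsilon})\le\exp^{[T]}((1+\eta)K).$$
*With $p$ times this many queries, Algorithm 1 finds a $\delta$-optimal member of any subfamily of size $2^p$, with probability at least $2/3$.*

*(c) For any model, $N_\delta(\mathcal G_{T,\epsilon})\le\exp^{[T]}(C\Lambda\epsilon/\delta^2)$.*

Fix $\epsilon$, $\sigma_1$ and $T\ge2$. For exact models with $d\ge\exp^{[T-1]}(\epsilon/\delta)$, parts (a) and (b) give $\log^{[T]}N_\delta\sim\epsilon/\delta$ as $\delta\to0$. Both the height of the tower and its top constant are thus determined.

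The tower arises because the loss is charged on noised data, while the risk is evaluated on generated samples. In the first step, the adversary spends about $K$ on each sample in a fraction $\delta$ of the output. This writes a mark that noised data carry with probability about $e^{-K}$. In the next step it can spend about $e^K$ on each marked sample, because the training loss almost never sees one. That writes a mark of probability roughly $e^{-e^K}$, and the process repeats.

In bounded dimension the adversary can use distance to make its marks rare, and only one level of the tower is lost.

**Theorem 2** (Fixed dimension). *Fix $d\ge1$, data with bounded support, $T\ge2$, $\epsilon>0$, and a schedule $\alpha_t\in(0,1)$ with $\bar\alpha_T<1/2$. Take $\pi=\mathcal N(0,I)$, any $\sigma_1>0$, and the standard variances $\sigma_t^2=(1-\alpha_t)(1-\bar\alpha_{t-1})/(1-\bar\alpha_t)$ for $t\ge2$. There are $c,C>0$ such that, for all small $\delta$,*
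$$\exp^{[T-1]}(c/\delta)\le N_\delta(\mathcal G_{T,\epsilon})\le\exp^{[T-1]}(C/\delta^2).$$

**Impact of network regularity.** A Lipschitz constraint replaces the tower by a double exponential.

**Theorem 3** (Lipschitz denoisers). *There is an absolute constant $C$ with the following property. Let $L\ge100$ and $\epsilon\ge C\log L$, and let every $a_j$ be $L/2$-Lipschitz.*

*(a) If $n=\min\{d,\epsilon(L/70)^{2(T-1)}\}\ge C(1+\sigma_1^{-2})$, then $\log N_{1/2}(\mathcal G^L_{T,\epsilon})\ge n/600$.*

*(b) If the model is exact, then $\log N_{1/2}(\mathcal G^L_{T,\epsilon})\le20\,\epsilon\,(2L)^{2(T-1)}$.*

The corrections in (a) are explicit. Each is a sine layer applied to the ideal denoiser and multiplied by one scalar gate. The hard losses are two-layer networks with Lipschitz gradients. Reading the weights of the loss does not remove the difficulty.

**Corollary 1** (Computational hardness). *Take any sequence of models indexed by $d$, with a fixed rational $\sigma_1$. Consider either*

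- *$\mathcal G_{T,\epsilon}$ with fixed $\epsilon>0$, a small enough fixed $\delta$, and $T\ge\log^*d+1$; or*
- *$\mathcal G^L_{T,\epsilon}$ under the assumptions of Theorem 3 on $L,\epsilon,a_j$, with $L,\epsilon$ fixed, $\delta=1/2$, and $T\ge\log_2d+1$.*

*Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm that is given a formula for $f\in\mathcal F$ distinguishes $f\equiv0$ from $\mathcal R(f)\ge\delta$.*

**Consistency with the nominal distribution.** Wen and Yang justify consistency by a bound on $D_{\rm KL}(P_0\|Q)$. Such a bound permits arbitrary contamination, since $D_{\rm KL}(P_0\|(1-\delta)P_0+\delta\tau)\le-\log(1-\delta)$ for every law $\tau$. One might hope that a few Gaussian steps cannot produce contamination cheaply. The next result shows that two steps already can.

**Theorem 4** (Cost of redirecting a sampler).

*(a) Assume (2), $T\ge2$ and $d\ge C_\eta\log(2/\delta)$. Let $\tau$ be any law on $\{|x|\le B\}$, where $B>0$, and put $D=\frac12\mathbb E_{\rho_{T-1}}(B/\sigma_1+|a_T|)^2$. If*
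$$D\le\min\{\exp^{[T-1]}((1-\eta)K),\ e^{\eta d/2000}\},$$
*then some $Q\in\mathcal G_{T,\epsilon}$ satisfies $Q\ge\delta\,\big(\tau*\mathcal N(0,\sigma_1^2I)\big)$ as measures.*

*(b) Fix $T\ge2$, $\delta\in(0,1)$ and the schedule in the exact Gaussian model, and let $|x^\circ|=\sqrt d$. As $d\to\infty$, the infimum of the excess losses that achieve $Q\ge\delta\,\mathcal N(x^\circ,\sigma_1^2I)$ is $(1+o(1))\,\delta\log^{[T-1]}d$.*

*(c) Let $L,\epsilon,a_j$ be as in Theorem 3, with $d\ge C\log L$ and $T\ge\log_2d+2$. If $|x^\circ|/\sigma_1$ and $\sup|a_T|$ are at most $L\sqrt d/96$, then some $Q\in\mathcal G^L_{T,\epsilon}$ satisfies $Q\ge0.99\,\mathcal N(x^\circ,\sigma_1^2I)$.*

The excess loss here is summed over all $d$ coordinates and all steps. Redirecting 99% of the samples costs about $\log d$ with two steps and $\log\log d$ with three.

**Arbitrary ambiguity sets.** The tower disappears if the budget is charged on the perturbed sampler's own trajectories. The set then lies in an ordinary KL ball around $P^*$, and inequality (5) below gives $N_\delta=O(e^{2\epsilon/\delta}/\delta)$ for all $T$. This repair returns to reweighting. The last theorem shows that every repair must do so.

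**Theorem 5** (Diversity versus tractability). *Let $\mathcal B$ be any ambiguity set, $0<\delta<1/2$, $0<r\le2$, and $M=M_{\delta,r}(\mathcal B)$.*

*(a) $N_{\delta r/2}(\mathcal B)\ge M/4$.*

*(b) If $M<\infty$, there is a uniform mixture $\nu$ of fewer than $2M$ members of $\mathcal B$ with the following property. Every $Q\in\mathcal B$ has a coupling $(X,X')$ with some law $Q'\le(4M/\delta)\,\nu$ such that $\Pr[|X-X'|>r]\le2\delta$.*

*(c) If $|\mathcal B|\le2^p$, then with $O(Mp/\delta^3)$ queries Algorithm 1 estimates all risks $\mathbb E_Qf$ within $3\delta+r$, with probability at least $2/3$.*

**Corollary 2** (All tractable ambiguity sets). *Let $\mathcal B_d$ be ambiguity sets whose members have first moments at most $\mathrm{poly}(d)$. Suppose query answers are rounded to $\mathrm{poly}(d/\delta)$ bits. The following are equivalent.*

1. *For every $\delta$, a $\delta$-optimal member can be found with probability $2/3$ using $\mathrm{poly}(d/\delta)$ queries.*
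2. *For every $\delta$, we have $M_{\delta,\delta}(\mathcal B_d)\le\mathrm{poly}(d/\delta)$, and some subfamily of size $2^{\mathrm{poly}(d/\delta)}$ approximates $\mathcal R(f)$ within $\delta$ for all $f\in\mathcal F$.*

A short parameterization, which generative models provide, is thus necessary for finding worst-case distributions. It is sufficient only when the number of support shifts is polynomial. In that case one data augmentation $\nu$, chosen before the loss is seen, covers the whole set.

## 7 Conclusion

We determined the query complexity of DRO with a denoising-loss ambiguity set. Each trainable step adds one exponential, and the same mechanism lets a model with nearly optimal loss generate an arbitrary target. For general Lipschitz losses, no ambiguity set combines superpolynomially many support shifts with a query-efficient inner maximization. These are worst-case results with unoptimized constants. They do not dispute the empirical gains of generative DRO, but they show that a guarantee must use more about the loss or the architecture than its training budget and Lipschitz constant.

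**Future Directions.** The top constant of the tower is determined here only for exact models. It also remains open whether Theorem 5 has a counterpart for algorithms that read the formula of the loss.

## A Theorem Proofs

### A.1 Proof of Lemma 1

The function $z\log z-z+1$ is nonnegative, and it is at least $(k-1)z$ when $z\ge e^k$. Hence, for probability measures $Q\ll P$ and $k>1$,
$$Q\big(dQ/dP>e^k\big)\le\frac{D_{\rm KL}(Q\|P)}{k-1}, \tag{4}$$
and consequently
$$Q(A)\le e^kP(A)+\frac{D_{\rm KL}(Q\|P)}{k-1}. \tag{5}$$

Let $\mathbb Q$ and $\mathbb P^*$ be the path laws of (1) with corrections $u$ and $0$. Let $Z_j$ be their likelihood ratio up to time $j$, so $Z_0=1$. Let $w_j=d\rho_j^*/d\rho_j$. Choose nondecreasing thresholds $k_j$ and $\lambda_j$, with $k_0=0$ and $k_1>1$. Let $G_j$ be the event that $Z_i\le e^{k_i}$ for all $i\le j$ and $w_i(y_i)\le\lambda_i$ for all $i\le\min(j,T-1)$.

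Fix $j\ge1$. Let $\tilde{\mathbb Q}$ be the path law when step $i\le j$ uses the correction $u_i\mathbf 1_{G_{i-1}}$ and later steps use none. Its likelihood ratio equals $Z_j$ on $G_{j-1}$. The chain rule gives
$$D_{\rm KL}(\tilde{\mathbb Q}\|\mathbb P^*)=\frac12\sum_{i<j}\mathbb E_{\mathbb P^*}\big[\mathbf 1_{G_i}Z_i\,|u_{i+1}(y_i)|^2\big]\le\epsilon\,\lambda_{j-1}e^{k_{j-1}}.$$
By (4), $\mathbb Q(G_{j-1},\,Z_j>e^{k_j})$ is at most this quantity divided by $k_j-1$. Also,
$$\mathbb Q\big(Z_j\le e^{k_j},\ w_j(y_j)>\lambda_j\big)\le e^{k_j}\rho_j^*(w_j>\lambda_j).$$
Splitting the complement of $G_T$ according to the first violated condition, we obtain
$$Q(A)\le e^{k_T}P^*(A)+\sum_{j=1}^T\frac{\epsilon\lambda_{j-1}e^{k_{j-1}}}{k_j-1}+\sum_{j=0}^{T-1}e^{k_j}\rho_j^*(w_j>\lambda_j). \tag{6}$$

**(a)** Take $\lambda_j=1$, so the last sum vanishes. Put $H_j=\exp^{[j-1]}((1+\eta)K)$. Take $k_1=(1+\eta/2)K$ and $k_j=H_j/2$ for $j\ge2$. Then $k_j\le(1-\eta/3)H_j$ for all $j\ge1$.

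For large $K$, the term $j=1$ is at most $\delta/(1+\eta/3)\le(1-\eta/4)\delta$. The other terms total at most
$$3\epsilon\sum_{j\ge1}e^{k_j-H_j}\le3\delta K\sum_{j\ge1}e^{-\eta H_j/3}\le\eta\delta/8.$$

**(b)** Put $V=\Lambda\epsilon/\delta^2\ge1$ and $H_j=\exp^{[j-1]}(CV)$. Take $k_j=H_j/4$ for $j\ge1$, and $\lambda_j=2^{j+3}\Lambda e^{k_j}/\delta$.

Markov's inequality gives $\rho_j^*(w_j>\lambda_j)\le\Lambda/\lambda_j$, so the last sum in (6) is at most $\delta/4$. In the first sum, the term $j=1$ is at most $40\delta/C$. The term $j\ge2$ is at most $5\cdot2^{j+2}\delta Ve^{-H_{j-1}/2}$. These total at most $\delta/4$ for a large absolute constant $C$. ∎

### A.2 Construction of Rare Flags

We begin with the standard indistinguishability argument.

**Lemma 2.** *Suppose a random $f\in\mathcal F$ satisfies $\Pr[\mathcal R(f)\ge\delta]\ge0.9$, and $\Pr[x\in\operatorname{supp}f]\le\beta$ for every $x$. Then $N_\delta\ge1/(4\beta)$.*

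*Proof.* Run an $N$-query test on $f$ and on $0$ with the same coins. The runs agree unless the run on $0$ queries $\operatorname{supp}f$, which has probability at most $N\beta$. The test reports high risk with probability at least $0.6$ on $f$, and at most $1/3$ on $0$. Hence $N\beta\ge4/15$. ∎

Suppose $u_1,\dots,u_j$ have been chosen. A *$(q,\beta)$-flag at time $j$* is a measurable $g:\mathbb R^d\to[0,1]$ with
$$\Pr[g(y_j)=1]\ge q\quad\text{and}\quad\rho_j(g>0)\le\beta.$$
The *cost* of a step is its term in $\mathcal E(u)$.

Fix a continuously differentiable cubic spline $\psi:\mathbb R\to[0,1]$ that vanishes below $1/12$, equals $1$ above $1/6$, and is 24-Lipschitz. For $n\le d$ and phases $\phi\in[0,2\pi)^n$, define
$$s_\phi(y)=\frac1n\sum_{i\le n}\cos(y^{(i)}-\phi_i),\qquad g_\phi=\psi\circ s_\phi,\qquad v_\phi(a)^{(i)}=-\sin(a^{(i)}-\phi_i)\quad(i\le n).$$
The remaining coordinates of $v_\phi$ are zero. Then $|v_\phi|\le\sqrt n$, the map $v_\phi$ is 1-Lipschitz, and $g_\phi$ is $24/\sqrt n$-Lipschitz. For uniform $\phi$ and fixed $y$, Hoeffding's inequality gives
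$$\Pr_\phi[s_\phi(y)\ge1/12]\le e^{-n/288}. \tag{7}$$

**Lemma 3** (Relay on $n$ coordinates). *Let $g$ be a $(q,\beta)$-flag at time $j$, and set $u_{j+1}=g\cdot(v_\phi\circ a_{j+1})$. This step costs at most $\beta n/2$. With probability at least $0.9$ over uniform $\phi$,*
$$\Pr[g_\phi(y_{j+1})=1]\ge q\,(1-10e^{-n/288}). \tag{8}$$
*If $j+1<T$, some $\phi$ satisfies both (8) and $\rho_{j+1}(g_\phi>0)\le10e^{-n/288}$.*

*Proof.* The cost bound follows from $|v_\phi|^2\le n$. Condition on a value of $y_j$ with $g(y_j)=1$. Since $y_j$ is independent of $\phi$, the angles $\theta_i=a_{j+1}(y_j)^{(i)}-\phi_i$ are independent and uniform modulo $2\pi$. Thus $s_\phi(y_{j+1})$ is an average of $n$ independent copies of $\cos(\theta-\sin\theta+z)$, with $z\sim\mathcal N(0,1)$. Their mean is
$$e^{-1/2}\,\mathbb E[\sin\theta\,\sin(\sin\theta)]\ge e^{-1/2}\,\mathbb E\Big[\sin^2\theta-\tfrac16\sin^4\theta\Big]=\tfrac7{16}e^{-1/2}>0.26. \tag{9}$$
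By Hoeffding's inequality, the average is below $1/6$ with probability at most $e^{-n/288}$. Markov's inequality over $\phi$ gives (8). Applied to (7), it also gives the last bound with probability at least $0.9$. ∎

Relays build the tower. To obtain the exact top constant, we start it with a more efficient first step.

**Lemma 4** (Cascade). *Assume (2), $T\ge2$ and $d\ge C_\eta\log(2/\delta)$. Put $k=(1-\eta)K$, and let $H\le\min\{\exp^{[T-2]}(k),\eta d/2000\}$. There are $u_1,\dots,u_{T-1}$ of total cost at most $\epsilon-\delta$ that admit a $\big((1+\eta/8)\delta,\ \delta e^{-H}\big)$-flag at time $T-1$.*

*Proof.* We may assume $K\le\eta d/1000$. Otherwise, lower $\epsilon$ until equality holds. The new $k$ is at least $H$, and the new $K/\log(2/\delta)$ is still as large as we need if $C_\eta$ is large.

Let $m\ge0$ be least with $\log^{[m]}H\le k$. Then $m\le T-2$. Put $j=T-2-m$ and use no correction in the first $j$ steps. The law of $y_j$ is atomless.

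*Selecting samples.* Put $q=\delta/(1-\eta/4)\le1$. Take a measurable map $U$ into the circle of length one such that $U(y_j)$ is uniform. The preimage of a random arc of length $q$ has expected $\rho_j$-mass $q$. Hence some set $A_0$ satisfies
$$\Pr[y_j\in A_0]=q,\qquad\rho_j(A_0)\le q. \tag{10}$$

*The first flag.* Define
$$b^2=(2-\eta)K,\qquad n=\lceil8b^2/\eta\rceil\le d,\qquad R=n/b\ge b,\qquad s=10/\sqrt\eta.$$
Work in the first $n$ coordinates. Draw a stationary Poisson process in $\mathbb R^n$ with mean $s$ points per ball of radius $R$. Let $c(a)$ be its nearest point to $a$. Put $v(a)=(b/R)(c(a)-a)$ if $|c(a)-a|\le R$, and $v(a)=0$ otherwise. The correction $u_{j+1}=\mathbf 1_{A_0}\cdot(v\circ a_{j+1})$ costs at most $qb^2/2\le(1-\eta/4)\epsilon$.

Let $A$ be the set of points whose first $n$ coordinates lie within distance $r$ of the process, where
$$r^2=(R-b)^2+2Rs+n+s\sqrt{2n}.$$
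Fix $a$. With probability $1-e^{-s}$ we have $|c(a)-a|\le R$, and then $w=a+v(a)-c(a)$ has norm at most $R-b$. For a standard Gaussian $z$ in $\mathbb R^n$, Chebyshev's inequality bounds each of $\Pr[\langle w,z\rangle>Rs]$ and $\Pr[|z|^2>n+s\sqrt{2n}]$ by $s^{-2}$. Therefore
$$\Pr[a+v(a)+z\notin A]\le e^{-s}+2s^{-2}\le0.03\eta.$$

Since $n\ge b^2$, expanding $r^2$ gives
$$\frac{r^2}{R^2}\le1-\frac{b^2}n+\frac{b^4}{n^2}+\frac{4sb}n.$$
Hence, for every fixed $y$,
$$\Pr[y\in A]\le s(r/R)^n\le s\exp\Big(-\frac{b^2}2+\frac{b^4}{2n}+2sb\Big)\le s\exp\Big(-k-\frac{3\eta K}8+2s\sqrt{2K}\Big)\le\frac{\delta e^{-k}}3.$$
Apply Markov's inequality with factor $3$ to both estimates. For some realization of the process, $\mathbf 1_A$ is a $\big(q(1-0.09\eta),\delta e^{-k}\big)$-flag at time $j+1$.

*The relays.* For $i=1,\dots,m$, put $h_i=\log^{[m-i]}H$. Then $k<h_1\le e^k$, $h_{i+1}=e^{h_i}$ and $h_m=H$. Apply Lemma 3 successively on $\lceil600h_i\rceil\le d$ coordinates.

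The first relay costs at most $301\delta$. After relay $i$, the flag has second parameter at most $10e^{-2h_i}\le\delta e^{-h_i}$. The next relay therefore costs at most $3010e^{-h_i}$. We have $\sum_ie^{-h_i}\le2e^{-k}$, and $e^{-k}\le\eta\delta/10^4$ by (2). So the total cost is at most
$$(1-\eta/4)\epsilon+302\delta\le\epsilon-\delta.$$
The final flag has first parameter at least $q(1-0.1\eta)\ge(1+\eta/8)\delta$ and second parameter at most $\delta e^{-H}$. Both bounds also hold when $m=0$. ∎

### A.3 Proof of Theorem 1

**(a)** Put $n'=\lfloor n\rfloor$. Apply Lemma 4 with $H=\log n'$, which is allowed because $\log d\le\eta d/2000$. Let the last step be a relay on $n'$ coordinates with uniform phases $\phi$. It costs at most $\delta/2$, so the output law lies in $\mathcal G_{T,\epsilon}$ for every $\phi$.

The loss $f_\phi(x)=g_\phi(x/\sigma_1)$ belongs to $\mathcal F$ because $n'\ge576/\sigma_1^2$. By (8), with probability at least $0.9$,
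$$\mathcal R(f_\phi)\ge(1+\eta/8)\,\delta\,(1-10e^{-n'/288})\ge\delta.$$
Lemma 2 and (7) give $N_\delta\ge\frac14e^{n'/288}\ge e^{n/300}$.

**(b)** Take $S$ from Lemma 1(a). If $\mathcal R(f)\ge\delta$, then $P^*(f>0)\ge\eta\delta/(8S)$. So $\lceil16S/(\eta\delta)\rceil$ samples from $P^*$ solve the test.

For a finite subfamily, run Algorithm 1 with $\nu=P^*$, $\omega_Q=\min\{dQ/dP^*,S\}$ and $\gamma=\eta\delta/16$. Lemma 1(a) with $A=\{dQ/dP^*>S\}$ shows that
$$0\le\mathbb E_Qf-\mathbb E_\nu[\omega_Qf]\le(1-\eta/8)\delta.$$
By (3), the output is $\delta$-optimal. The number of queries is $O(Sp/(\eta\delta)^2)$. Both claimed bounds follow from (2) and $S\le e^{-\eta K/3}\exp^{[T]}((1+\eta)K)$.

**(c)** With $S$ from Lemma 1(b), $\lceil4S/\delta\rceil$ samples from $P^*$ solve the test. By (2), this is at most $S^4$. ∎

### A.4 Proof of Theorem 2

Constants in this proof may depend on everything except $\delta$. The ideal mean has the standard form
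$$m_t(x)=c_tx+c_t'\,\mathbb E[x_0\mid x_t=x],\qquad c_t=\frac{\sqrt{\alpha_t}\,(1-\bar\alpha_{t-1})}{1-\bar\alpha_t}.$$
The second term is bounded. Thus each $a_j$ grows at most linearly, and $P^*$ and all $\rho_j$ have Gaussian tails.

**Lower bound.** There is $c_0>0$ such that, for all large $R$ and all $j<T$,
$$\int_{\{y^{(1)}>R/2\}}(1+|a_{j+1}|^2)\,d\rho_j\le e^{-3c_0R^2}.$$
Put $R_1=\sqrt{\kappa/\delta}$, with $\kappa$ a small constant, and $R_{j+1}=e^{c_0R_j^2}$. The argument for (10) gives a set $A_0$ with $\Pr[y_0\in A_0]=2\delta$ and $\int_{A_0}(1+|a_1|^2)\,d\rho_0=O(\delta)$. With $e_1$ the first basis vector, use
$$u_1=\mathbf 1_{A_0}(R_1e_1-a_1),\qquad u_{j+1}=\mathbf 1_{\{y^{(1)}>R_j/2\}}(R_{j+1}e_1-a_{j+1}).$$
The first step costs $O(\kappa)\le\epsilon/2$. Step $j+1$ costs at most $e^{-c_0R_j^2}$, which tends to zero with $\delta$. The same cost bound holds if the last target $R_T$ is replaced by any $h\in[0,R_T]$. For that choice,
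$$\Pr\big[|y_T^{(1)}-h|\le2\big]\ge2\delta(0.95-o(1))>\delta.$$
Spacing the targets $5+2/\sigma_1$ apart gives $M_{\delta,2}=\Omega(R_T)$. Theorem 5(a) then gives $N_\delta=\Omega(R_T)$. This is at least $\exp^{[T-1]}(c/\delta)$ for $c=c_0\kappa/2$ and small $\delta$.

**Upper bound.** We first check that $\Lambda<\infty$. Put $v_T=1$ and $v_{t-1}=c_t^2v_t+\sigma_t^2$. A Gaussian kernel with a bounded shift is dominated by a constant multiple of the unshifted kernel with any larger variance. By induction, the ideal sampler's density at $x_t$ is $O(e^{-|x|^2/(2v)})$ for every $v>v_t$. The density of $P_t$ is $\Omega(e^{-|x|^2/(2v')})$ for every $v'<1-\bar\alpha_t$.

For $t\ge2$ we have $c_t^2(1-\bar\alpha_t)+\sigma_t^2=1-\bar\alpha_{t-1}$. Hence, for $1\le t\le T$,
$$v_t\le\frac{1-\bar\alpha_t}{1-\bar\alpha_T}<2(1-\bar\alpha_t).$$
We can therefore take $v<2v'$, which makes the $\chi^2$ divergences finite.

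Let $H=\exp^{[T-1]}(C\Lambda\epsilon/\delta^2)$. Lemma 1(b) and the Gaussian tail of $P^*$ give $Q(|x|>H)\le0.6\delta$ for all $Q\in\mathcal G_{T,\epsilon}$. So $\mathcal R(f)\ge\delta$ implies that $f\ge0.4\delta$ somewhere in the ball of radius $H$. Querying a $\delta/4$-net of this ball solves the test. Such a net has at most $(12H/\delta)^d\le\exp^{[T-1]}(C'/\delta^2)$ points. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

**Theorem 3(a).** Put $\ell=\lfloor(L/48)^2\rfloor\ge\max\{4,(L/70)^2\}$ and $n_j=\min\{d,\lfloor\epsilon\rfloor\ell^{j-1}\}$. Let $T'$ be the first $j\le T$ with $n_j=d$, or $T$ if there is none. Starting from the flag $g\equiv1$, use the last $T'$ steps for relays on $n_1,\dots,n_{T'}$ coordinates.

The first correction is $L/2$-Lipschitz and costs at most $\epsilon/2$. Each later correction has Lipschitz constant at most
$$24\sqrt{n_{j+1}/n_j}+L/2\le L.$$
Their total cost is at most $\sum_{j<T'}5\ell n_je^{-n_j/288}\le1$, since $\epsilon\ge C\log L$. The final flagged mass is at least $1-10\sum_{j\le T'}e^{-n_j/288}\ge0.99$.

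Keep the last phases uniform, as in Appendix A.3. Since $n_{T'}\ge n/2$, the loss $f_\phi$ belongs to $\mathcal F$, and Lemma 2 gives $N_{1/2}\ge\frac14e^{n/576}\ge e^{n/600}$.

**Theorem 3(b).** Couple $y_j$ with the ideal chain $y_j^*$, using the same start and noise. Put $b_j=|u_j(y^*_{j-1})|$ and $\Delta_j=|y_j-y_j^*|$. Then $\Delta_0=0$ and $\Delta_j\le2L\Delta_{j-1}+b_j$. Hence
$$|u_j(y_{j-1})|\le b_j+L\Delta_{j-1}\le\sum_{i\le j}(2L)^{j-i}b_i.$$
Exactness gives $\frac12\sum_j\mathbb Eb_j^2\le\epsilon$. By data processing and Young's convolution inequality,
$$D_{\rm KL}(Q\|P^*)\le\frac12\sum_j\mathbb E|u_j(y_{j-1})|^2\le4(2L)^{2(T-1)}\epsilon=:\kappa.$$
Now (5) gives $Q(A)\le\frac14+e^{1+4\kappa}P^*(A)$. So $\lceil8e^{1+4\kappa}\rceil\le e^{5\kappa}$ samples from $P^*$ solve the test. ∎

**Corollary 1.** In both settings, the constructions above end with a relay on $d$ coordinates. That relay starts from a flag of mass at least $(1+c)\delta$, for a constant $c>0$. Using fewer coordinates increases neither its cost bound nor its Lipschitz bound.

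Given a 3-CNF formula with $m$ variables, take $d=m^2$ and assign a block of $m$ coordinates to each variable. Let $\phi$ be uniform. Let $\bar\phi$ be $\phi$ rounded down to multiples of $2\pi/1024$; the reduction only needs to sample $\bar\phi$. Let $s_i(x)$ be the average of $\cos(x^{(l)}/\sigma_1-\bar\phi_l)$ over block $i$. Give the positive and negative literals of variable $i$ the values $\psi(s_i)$ and $\psi(-s_i)$. Define
$$f(x)=\min_{\text{clauses}}\ \max_{\text{literals in the clause}}\ \text{value of the literal}.$$
This function is $24/(\sigma_1\sqrt m)$-Lipschitz, so $f\in\mathcal F$ for large $m$. Opposite literals are never both positive. Thus $f\equiv0$ if the formula is unsatisfiable.

Now fix a satisfying assignment. Run the last relay with phases $\phi$, shifted by $\pi$ on the blocks of false variables. These phases are still uniform, and rounding changes each cosine by less than $0.01$. By (9) and Hoeffding's inequality, a flagged sample gives value $1$ to all true literals, except with probability $me^{-m/288}$. By Markov's inequality, with probability at least $0.9$ over $\phi$,
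$$\mathcal R(f)\ge(1+c)\,\delta\,(1-10me^{-m/288})\ge\delta$$
for large $m$. A polynomial-time test would accept satisfiable formulas with probability at least $0.6$, and unsatisfiable ones with probability at most $1/3$. This places 3-SAT in $\mathsf{BPP}$. ∎

### A.6 Proof of Theorem 4

**(a)** The costs of the first $T-1$ steps do not involve $\rho_{T-1}$. We may therefore apply Lemma 4, with $H=\log D$, after replacing $\rho_{T-1}$ by the probability measure
$$\tilde\rho=\frac{(B/\sigma_1+|a_T|)^2}{2D}\,\rho_{T-1}.$$
We obtain a flag $g$ with $\Pr[g(y_{T-1})=1]\ge\delta$ and $\tilde\rho(g>0)\le\delta/D$.

The law of $y_{T-1}$ conditioned on $g=1$ is atomless. Hence some measurable map $h$ into $\{|x|\le B\}$ pushes it to $\tau$. Set $u_T=\mathbf 1_{\{g=1\}}(h/\sigma_1-a_T)$. This costs at most $D\tilde\rho(g>0)\le\delta$. On the flagged event, $x_0=h(y_{T-1})+\sigma_1z_T$, which proves the claim.

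**(b)** Fix a small $\eta$. With $B=\sqrt d$ we have $D=\Theta(d)$. Part (a) shows that the budget $\delta(\log^{[T-1]}D)/(1-\eta)$ suffices for large $d$.

Conversely, let $A=\{x:\langle x,x^\circ\rangle\ge d/2\}$. Then $P^*(A)\le e^{-d/8}$, while any admissible $Q$ has $Q(A)\ge(1-o(1))\delta$. Apply Lemma 1(a) with $K'=\max\{\epsilon/\delta,\ C_\eta\log(2/\delta)\}$. For large $d$, it forces $\exp^{[T-1]}((1+\eta)K')\ge d/9$. Thus $K'\to\infty$, and
$$\epsilon\ge\frac{\delta\log^{[T-1]}(d/9)}{1+\eta}.$$
Letting $\eta\to0$ gives the claim.

**(c)** Run the relays of Theorem 3(a) so that they end at time $T-1$, on $d$ coordinates, with flag $g$. Set $u_T=g\cdot(x^\circ/\sigma_1-a_T)$. The second factor has norm at most $L\sqrt d/48$. So $u_T$ is $L$-Lipschitz and costs at most $L^2de^{-d/288}\le1$. The total cost is at most $\epsilon/2+2\le\epsilon$. On the flagged event, which has probability at least $0.99$, we have $x_0=x^\circ+\sigma_1z_T$. ∎

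### A.7 Proofs of Theorem 5 and Corollary 2

**Theorem 5(a).** Let $A_1,\dots,A_k$ be as in Definition 2. The functions $f_i=(r/2-\operatorname{dist}(\cdot,A_i))_+$ belong to $\mathcal F$, have disjoint supports, and satisfy $\mathcal R(f_i)\ge\delta r/2$. Apply Lemma 2 to a uniformly chosen $f_i$ and take the supremum over $k$.

**Theorem 5(b).** Write $A^r$ for the closed $r$-neighborhood of $A$. For as long as possible, choose $Q_j\in\mathcal B$ and a compact set $A_j$ such that
$$Q_j(A_j)>2\delta+\frac2\delta\sum_{i<j}Q_i(A_j^r).$$
The first choice is possible because $2\delta<1$. Every choice satisfies $\sum_{i<j}Q_i(A_j^r)<\delta/2$.

After $k$ rounds, put $B_i=A_i\setminus\bigcup_{j>i}A_j^r$. Then $\sum_iQ_i(A_i\setminus B_i)<k\delta/2$. Hence more than $k/2$ indices satisfy $Q_i(B_i)>\delta$. These sets have compact subsets of mass at least $\delta$, which lie at pairwise distances greater than $r$. So $k<2M$, and the procedure stops.

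Let $\nu$ be the uniform mixture of the chosen members, and put $S=4M/\delta$. Since no further choice is possible,
$$Q(A)\le2\delta+S\nu(A^r)\quad\text{for all }Q\in\mathcal B\text{ and all compact }A. \tag{11}$$

We use Theorem 11 of Strassen (1965). Let $\mu,\nu$ be probability measures on Polish spaces, and let $\Gamma$ be a nonempty closed relation between the spaces. If $\mu(U)\le\nu(\Gamma(U))+\gamma$ for all open $U$, then some coupling of $\mu$ and $\nu$ gives $\Gamma$ mass at least $1-\gamma$.

Adjoin an isolated point $*$ to $\mathbb R^d$, and let $\mu$ be $Q/S$ together with mass $1-1/S$ at $*$. Relate $x$ to $x'$ when $|x-x'|\le r$, and relate $*$ to every point. By (11) and inner regularity, the hypothesis holds with $\gamma=2\delta/S$. Restrict the resulting coupling to $x\ne*$ and multiply it by $S$. This couples $Q$ with a law $Q'\le S\nu$, as required.

**Theorem 5(c).** The coupling gives $|\mathbb E_Qf-\mathbb E_{Q'}f|\le2\delta+r$. Apply (3) with $\omega_Q=dQ'/d\nu$ and $\gamma=\delta$. ∎

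**Corollary 2.** Assume statement 2. Apply Theorem 5(c) to the subfamily with $r=\delta$, rounding values to precision $\delta/S$. This finds an $O(\delta)$-optimal member with polynomially many queries. Rescaling $\delta$ gives statement 1.

Assume statement 1. The reduction in Section 3 and Theorem 5(a) give $M_{\delta,\delta}\le\mathrm{poly}(d/\delta)$. It remains to find the subfamily.

All members put mass at least $1-\delta/2$ on one ball of radius $\mathrm{poly}(d/\delta)$. Discretizing arguments and values on this ball gives a finite $\mathcal F_0\subset\mathcal F$ with $\log|\mathcal F_0|\le2^{\mathrm{poly}(d/\delta)}$, which approximates every $f\in\mathcal F$ within $\delta/2$ on the ball. The corresponding risks differ by at most $\delta$ under every member.

Draw $\lceil\log|\mathcal F_0|\rceil+1$ independent seeds for the algorithm. By a union bound, some choice of seeds contains a successful seed for every function in $\mathcal F_0$. For a fixed seed there are at most $2^{\mathrm{poly}(d/\delta)}$ transcripts, and hence at most that many outputs. Together these outputs form a subfamily of size $2^{\mathrm{poly}(d/\delta)}$ that approximates $\mathcal R$ within $3\delta$ on $\mathcal F$. Rescaling $\delta$ completes the proof. ∎
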